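\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tr}{\mathsf{T}}

\title{All the Learning Rates of Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax regret of an online convex optimization game is at worst of order $\sqrt T$. Curvature can bring it down to $\log T$, and intermediate powers of $T$ are known to occur. We determine, up to constant factors, all the growth rates that occur. For convex losses with bounded subgradients in finite dimension, the minimax regret is either identically zero or of order $a_T\log(1+\sqrt T/a_T)$, where $a_T$ is non-decreasing and $a_T/\sqrt T$ is non-increasing. Conversely, every such rate is attained by a game in the plane whose losses are maxima of two affine functions. The proof rests on two inequalities that compare the values of one game at different horizons without any logarithmic loss. We also obtain two results for linear losses. When $0$ lies on the boundary of the convex hull of the opponent's decision set, every rate on the list whose growth exponent stays below $1/2$ occurs. And in every non-trivial linear game, the regret of Follow-The-Leader over $T$ rounds is at most a constant times the minimax regret over $T^{2+\epsilon}$ rounds.
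\end{abstract}

\section{Introduction}

An online convex optimization game is specified by a convex set $\F$ of moves for the player, a set $\Z$ of moves for the opponent, and a loss $\ell(z,f)$ that is convex in $f$. In each of $T$ rounds the player commits to $f_t\in\F$, then observes $z_t\in\Z$ and pays $\ell(z_t,f_t)$. The regret is the total paid minus the total loss of the best fixed move. Under optimal play by both sides it equals the value of the game,
\[
R_T=R_T(\ell,\Z,\F)=\inf_{f_1\in\F}\sup_{z_1\in\Z}\cdots\inf_{f_T\in\F}\sup_{z_T\in\Z}\Big[\sum_{t=1}^T\ell(z_t,f_t)-\min_{f\in\F}\sum_{t=1}^T\ell(z_t,f)\Big].
\]

Flajolet and Jaillet \cite{FJ} undertook a systematic study of the growth of $R_T$ for a fixed game. For piecewise linear losses on a polyhedron they found that only two behaviors are possible, $0$ and $\Theta(\sqrt T)$. On curved decision sets they found a third, $\Theta(\log T)$, together with some intermediate upper bounds. They left open the case of linear losses with $0$ on the boundary of $\Z$. Their work raises a basic question: once $\F$ is allowed to be curved, what is the full list of learning rates? We answer it for all games that satisfy the usual hypothesis of bounded subgradients.

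\begin{assumption}\label{ass}
$\F$ is a non-empty compact convex subset of $\R^d$ and $\Z$ is a non-empty set. The functions $\ell(z,\cdot)$, $z\in\Z$, are convex on $\F$ and have a common Lipschitz constant.
\end{assumption}

\paragraph{Contributions.}
Call a sequence $(a_T)_{T\ge1}$ \emph{admissible} if $a_1=1$, $a_T$ is non-decreasing, and $a_T/\sqrt T$ is non-increasing. Write
\[
\Lambda(a,T)=a\log\big(1+\sqrt T/a\big).
\]
We prove the following.
\begin{enumerate}
\item Either $R_T=0$ for all $T$, or $R_T=\Theta(\Lambda(a_T,T))$ for an admissible sequence. Every admissible sequence arises, already for piecewise linear losses on one fixed planar set (Theorem~\ref{thm-main}). Equivalently, a positive sequence $(r_T)$ is the rate of a game if and only if, for some $C$ and all $S\le T$,
\begin{equation}\label{eq-growth}
\frac1C\left(1+\frac{\log(T/S)}{\log(2+\sqrt S/r_S)}\right)\;\le\;\frac{r_T}{r_S}\;\le\;C\sqrt{\frac TS}.
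\end{equation}
\item If, in addition, $r_T/r_S\le C(T/S)^\gamma$ for some $\gamma<1/2$, the game can be taken linear, with $0$ on the boundary of $\conv(\Z)$ (Theorem~\ref{thm-linear}). The case left open in \cite{FJ} therefore contains a continuum of different rates.
\item In every non-trivial linear game and for every $\epsilon>0$, Follow-The-Leader has regret $O(R_{\lceil T^{2+\epsilon}\rceil})$ (Theorem~\ref{thm-ftl}). It is rate-optimal whenever $R_{T^2}=O(R_T)$, and its regret is sublinear whenever $R_T=o(\sqrt T)$. No curvature hypothesis is needed.
\end{enumerate}

\subsection{Applications}

The classification is easiest to appreciate through what it allows and what it excludes.

\paragraph{Rates that occur}
The extreme choices $a_T=1$ and $a_T=\sqrt T$ give $\log T$ and $\sqrt T$. Let $0<\gamma<1/2$ and $\kappa\in\R$. Sequences $a_T$ of order $\log\log T$, $T^\gamma(\log T)^{\kappa-1}$ and $\sqrt T/(\log T\log\log T)$ give, respectively, the rates
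\[
\log T\log\log T,\qquad T^\gamma(\log T)^\kappa,\qquad \sqrt T/\log T .
\]
A game need not have an exponent at all. If $a_T$ is alternately constant and proportional to $\sqrt T$, on sufficiently long stretches, then $\log R_T/\log T$ has lower limit $0$ and upper limit $1/2$.

\paragraph{Rates that do not occur}
Nothing lies strictly between $0$ and $\log T$. This holds, for instance, for zero-sum Stackelberg games and for hinge-loss prediction with bounded data, whatever the shape of $\F$. More generally, \eqref{eq-growth} shows that, up to constants, $R_T/\log(1+T)$ is non-decreasing and $R_T/\sqrt T$ is non-increasing.

These two monotonicity properties are not sufficient. Starting from a small positive value, keep $r_T/\sqrt T$ constant until $r_S\approx\sqrt S/\log S$, then keep $r_T/\log(1+T)$ constant until $T=S^2$, and repeat. This sequence roughly doubles between $S$ and $S^2$, whereas \eqref{eq-growth} requires a factor of order $\log S/\log\log S$.

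\paragraph{Bounds along subsequences}
An $O(\log T)$ upper bound on $R_T$ that holds for infinitely many horizons holds for all horizons, however sparse the original ones are. The same is true of an $\Omega(\sqrt T)$ lower bound.

\subsection{Related work}

The rates $\sqrt T$ and $\log T$ are attained for Lipschitz and for exp-concave losses by the algorithms of \cite{Zinkevich} and \cite{HAK}. Abernethy et al.\ \cite{AABR} relate these rates to the non-differentiability and the smoothness of the minimal expected loss, and prove a logarithmic lower bound for the square loss. The effect of curved decision sets, observed in \cite{FJ}, is developed in \cite{Huang,Molinaro,Kerdreux}. These papers analyze Follow-The-Leader under explicit curvature hypotheses, and \cite{FJ,Huang} give logarithmic lower bounds for balls and ellipses.

Intermediate powers of $T$ appear for uniformly convex sets \cite{Bhaskara,Tsuchiya} and for a one-parameter family of proper losses \cite{Proper}. They also appear when the curvature of the losses varies from round to round \cite{BHR,Charikar}, which is not the setting of a fixed game. In partial monitoring, the rates of finite games are classified up to logarithms in \cite{Bartok}, and a continuum of exponents is realized by infinite games in \cite{Lattimore}. We are not aware of an earlier necessary and sufficient condition for a sequence to be the rate of a convex game, or of either inequality in \eqref{eq-growth} for general games. Borrowed techniques are credited where they are used. Proofs are collected in the Appendix.

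\paragraph{Notations}
Norms are Euclidean and logarithms are natural. Constants in $O$, $\Omega$ and $\Theta$ may depend on the game, but not on the horizons. The symbol $p$ always denotes a finitely supported distribution on $\Z$, and $\ell(p,f)=\E_{Z\sim p}\,\ell(Z,f)$. We set $B_T=3d\log(3T)+5$. The function $\Lambda(\cdot,T)$ is increasing and concave and tends to $0$ at $0$, so $\Lambda(ca,T)\le c\Lambda(a,T)$ for $c\ge1$.

In Sections~\ref{sec-lower} and~\ref{sec-upper} we normalize the game so that $0\in\F$, the diameter of $\F$ is at most $1$, and the losses are $1$-Lipschitz. This multiplies $R_T$ by a constant.

\section{Lower bounds}\label{sec-lower}

This section shows that difficulty at one horizon forces regret to keep accumulating at all later horizons. We start with a definition and some elementary facts.

\begin{definition} From \cite{FJ}.
A game is \emph{trivial} if a single point of $\F$ minimizes $\ell(z,\cdot)$ for every $z\in\Z$.
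\end{definition}

\begin{lemma}\label{lem-basic}
\begin{enumerate}
\item $R_T$ is the supremum of $R_T(\ell,\Z',\F)$ over the finite sets $\Z'\subseteq\Z$.
\item $R_T$ is non-decreasing. For every $r>R_S$, some strategy has regret at most $\lceil n/S\rceil r$ after $n$ rounds, simultaneously for all $n$. In particular $R_T\le\lceil T/S\rceil R_S$.
\item If the game is trivial then $R_T=0$ for all $T$. Otherwise $R_1>0$.
\end{enumerate}
\end{lemma}

For each $p$, fix a minimizer $f_p$ of $\ell(p,\cdot)$ on $\F$. Fix also vectors $g_p(z)$ of norm at most $1$, with mean $\bar g_p$ under $p$, such that for all $f\in\F$
\begin{equation}\label{eq-subgrad}
\ell(z,f)\ge\ell(z,f_p)+g_p(z)^\tr(f-f_p),\qquad \bar g_p^\tr(f-f_p)\ge0 .
\end{equation}
To obtain such vectors, extend the losses to convex $1$-Lipschitz functions on $\R^d$ and apply the first-order optimality condition and the sum rule for subgradients. Our results hold for any choice satisfying \eqref{eq-subgrad}.

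Let $\xi_p(z)=\bar g_p-g_p(z)$, which has mean zero and norm at most $2$. Define $D_p$ by
\begin{equation}\label{eq-decomp}
\ell(z,f_p)-\ell(z,f)=\xi_p(z)^\tr(f-f_p)-D_p(z,f).
\end{equation}
Then $0\le D_p\le3$, the first inequality by \eqref{eq-subgrad}, and $D_p(z,\cdot)$ is $3$-Lipschitz. Put
\[
\Delta_p(f)=\E_p D_p(Z,f)=\ell(p,f)-\ell(p,f_p),\qquad
\sigma_p^2(f)=\E_p\big(\xi_p(Z)^\tr(f-f_p)\big)^2 .
\]
Both quantities lie in $[0,1]$.

\begin{definition}\label{def-modulus}
The \emph{modulus} $\alpha_T\in[1,\sqrt T]$ is the smallest $a\ge1$ such that
\[
\sigma_p^2(f)\le a\,\Delta_p(f)+a^2/T\qquad\text{for all $p$ and all $f\in\F$.}
\]
\end{definition}

This is a Bernstein condition with a slack term, imposed uniformly over distributions. See \cite{vanErven} for the role of such conditions in fast rates.

Our lower bounds come from Le Cam's two-point method \cite{Tsybakov}, averaged along a segment of distributions. Averaging lets the same opponent serve for every round.

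\begin{lemma}\label{lem-segment}
Let $\phi$ satisfy $\E_p\phi=0$, $|\phi|\le1/6$ and $J=\E_p\phi^2>0$. For $|s|\le3$ let $p^s=(1+s\phi)p$, and define the convex function $h(s)=-\min_{f\in\F}\ell(p^s,f)$. Let $\mu=h'_+(1)-h'_-(-1)$. Then for all integers $T\ge S\ge1/(16J)$,
\[
R_T\ge\frac{\mu}{384J}\log\frac TS .
\]
\end{lemma}

\begin{theorem}\label{thm-lower}
For every non-trivial game there is $c>0$ such that, for all $S\le T$,
\[
R_T\ge c\log(3T)\qquad\text{and}\qquad R_T\ge c\,\alpha_S\log(T/S).
\]
\end{theorem}

\section{Upper bounds}\label{sec-upper}

We use the dual description of the value. By Lemma~\ref{lem-basic}, it is needed only for finite $\Z$.

\begin{theorem}\label{thm-dual} From \cite{AABR}.
If $\Z$ is finite, then
\[
R_T=\sup\ \E\Big[\sum_{t=1}^T\min_{f\in\F}\ell(p_t,f)-\min_{f\in\F}\sum_{t=1}^T\ell(Z_t,f)\Big].
\]
The supremum is over the laws of $(Z_1,\dots,Z_T)$, and $p_t$ is the law of $Z_t$ given $Z_1,\dots,Z_{t-1}$.
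\end{theorem}

For such a process we write $\xi_t=\xi_{p_t}(Z_t)$, $\Delta_t=\Delta_{p_t}$ and $\sigma_t=\sigma_{p_t}$. The term $D_p$ in \eqref{eq-decomp} is non-negative, so it can be replaced by a multiple of its mean at a logarithmic cost. Carmon, Livni and Yehudayoff \cite{Carmon} use this observation for i.i.d.\ samples. Its sequential form is as follows.

\begin{lemma}\label{lem-linearize}
For every $r<R_T$ there is a process $(Z_1,\dots,Z_T)$, taking finitely many values, such that
\[
r-B_T\le\E\max_{f\in\F}\sum_{t=1}^T\Big[\xi_t^\tr f-\tfrac12\Delta_t(f)\Big].
\]
\end{lemma}

A covering argument of a standard kind then gives a bound in terms of the modulus.

\begin{lemma}\label{lem-upper}
Suppose that $a\ge1$ and that $\sigma_p^2(f)\le a\Delta_p(f)+\delta^2$ for all $p$ and $f$. Then
\[
R_T\le8d\,\Lambda(a,T)+2a+\frac{T\delta^2}{2a}+B_T .
\]
In particular $R_T\le C_d\,\Lambda(\alpha_T,T)$, where $C_d$ depends only on $d$.
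\end{lemma}

Theorem~\ref{thm-lower} and Lemma~\ref{lem-upper} will give the left inequality in \eqref{eq-growth}. They give the right one only up to a logarithm, because they do not determine $R_T$ up to a constant (see the remark in Section~\ref{sec-rates}). We need a direct comparison of two horizons.

\begin{theorem}\label{thm-upper}
For every game and all $S\le T$,
\[
R_T\le24\sqrt{T/S}\;(R_S+B_S).
\]
\end{theorem}

To prove this we turn an opponent for $T$ rounds into an opponent for about $S$ rounds. Playing a random fraction $q=S/T$ of its moves produces fluctuations of the right size. However, they are nearly uncorrelated with those of the full sequence, to which an adaptive opponent tailors its later moves. We therefore generate the short and the long sequence together. An auxiliary random vector absorbs the occasional moves of the short sequence and passes them on gradually to the long one. The next lemma describes one step.

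\begin{lemma}\label{lem-coupling}
Let $\rho$ be the law on $\R^d$ with density proportional to $e^{-\|y\|/2}$. Let $q\in(0,1]$ and $\epsilon=\sqrt q/3$. For every $p$ there is a random tuple $(Y,\beta,Z',Y^+,Z)$ such that:
\begin{enumerate}
\item $Y$, $\beta$ and $Z'$ are independent, with laws $\rho$, $\mathrm{Bernoulli}(q)$ and $p$;
\item $Y^+$ and $Z$ are independent, with laws $\rho$ and $p$;
\item $\E[\,Y+\beta\,\xi_p(Z')\mid Y^+,Z\,]=Y^++\epsilon\,\xi_p(Z)$.
\end{enumerate}
\end{lemma}

The auxiliary vector has the same law before and after each step, so its cost is paid only once. Perturbations kept in a fixed law also underlie the lazy leader of Kalai and Vempala \cite{KV} and the discrepancy walk of Liu, Sah and Sawhney \cite{LSS}.

Comparing horizons also yields a general guarantee for Follow-The-Leader (FTL). This strategy plays any $f_t\in\argmin_{f\in\F}\sum_{s<t}\ell(z_s,f)$. Let $L_T$ be its worst-case regret over all sequences of moves and all ways of breaking ties.

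\begin{theorem}\label{thm-ftl}
Suppose that $\ell(z,f)=z^\tr f$, that $\Z\subset\R^d$ is bounded, and that the game is not trivial. There is $C$ such that, for all $T\ge2$ and $\epsilon>0$,
\[
L_T\le\frac C\epsilon\,R_{\lceil T^{2+\epsilon}\rceil}\qquad\text{and}\qquad L_T\le C\,R_{T^2}\log\Big(1+\frac T{R_{T^2}}\Big).
\]
\end{theorem}

If $R_{T^2}=O(R_T)$, for instance if $R_T=\Theta(\log^\kappa T)$, the first bound with $\epsilon=2$ gives $L_T=\Theta(R_T)$. If $R_T=o(\sqrt T)$, the second gives $L_T=o(T)$. The exponent $2$ cannot be lowered, since $L_T=\Theta(T)$ and $R_T=\Theta(\sqrt T)$ when $\Z=\F=[-1,1]$.

\section{Attainable rates}\label{sec-rates}

It remains to construct games. The difficulty is that a single game must have the prescribed value at every horizon. We design a family of losses for each horizon and show that taking their union creates no additional regret. For a convex function $\varphi$ on $\R$, let
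\[
M_\varphi(w,w')=\varphi(w)+\varphi(w')-2\varphi\big(\tfrac{w+w'}2\big).
\]

\begin{lemma}\label{lem-onedim}
Let $\F=[0,1]$ and $G\ge1$. Suppose that every loss has the form $u\mapsto\varphi(y(u-x))$, where $x\in[0,1]$, $|y|\le1$, and $\varphi$ is convex on $\R$ with subgradients bounded by $G$ on $[-|y|,|y|]$. The function $\varphi$ may differ between moves. Let $1\le a\le\sqrt T$ and $\delta>0$.
\begin{enumerate}
\item Suppose that every $\varphi$ satisfies
\begin{equation}\label{eq-midpoint}
(w-w')^2\le2aM_\varphi(w,w')+4\delta^2\qquad\text{for all }w,w'.
\end{equation}
Then $R_T\le C_G\big(\Lambda(a,T)+T\delta^2/a\big)$, where $C_G$ depends only on $G$.
\item Let $1\le k\le T$ be an integer. Suppose that one function $\varphi$ is available with all $x\in[0,1]$ and all $|y|\le4^{k-1}\delta$. Suppose also that $\varphi(w)\ge w$ for all $w$, and that $\varphi(w)\le w+2w^2/a$ for $|w|\le\delta$. Then
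$R_T\ge\frac1{72}\min\{ka,\ \delta\sqrt{kT}\}$.
\end{enumerate}
\end{lemma}

The opponent in the second part runs a binary search in $k$ blocks of random signs. This adapts to convex losses the lower bound of Ben-David, P\'al and Shalev-Shwartz \cite{BPS} for online classification. We can now state the classification.

\begin{theorem}\label{thm-main}
For a positive sequence $(r_T)_{T\ge1}$, the following are equivalent.
\begin{enumerate}
\item Some game satisfying Assumption~\ref{ass} has $R_T=\Theta(r_T)$.
\item For some $C$, the inequalities \eqref{eq-growth} hold for all $S\le T$.
\item $r_T=\Theta(\Lambda(a_T,T))$ for an admissible sequence $(a_T)$.
\item Some game with $\F=\{(u,v)\mid 0\le u\le1,\ u^2\le v\le1\}$ has $R_T=\Theta(r_T)$, where $\Z\subset\R^4$ is compact, $\ell$ is continuous and satisfies Assumption~\ref{ass}, and each $\ell(z,\cdot)$ is a maximum of two affine functions.
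\end{enumerate}
\end{theorem}

By \cite[Theorem 2]{FJ}, the set $\F$ in the last statement cannot be replaced by a polyhedron unless $r_T=\Theta(\sqrt T)$. For rates whose exponent stays below $1/2$, one affine piece suffices.

\begin{theorem}\label{thm-linear}
Suppose that $(r_T)$ satisfies \eqref{eq-growth} and that, for some $\gamma\in(0,1/2)$, $r_T/r_S\le C(T/S)^\gamma$ for all $S\le T$. Then there are $m$, a compact set $\Z\subset\R^m$ and a compact convex set $\F\subset\R^m$ such that $0$ lies on the boundary of $\conv(\Z)$ and the game with $\ell(z,f)=z^\tr f$ has $R_T=\Theta(r_T)$.
\end{theorem}

\paragraph{Remark about Lemma~\ref{lem-onedim}}
Unusual rates do not require unusual losses. Take $\varphi(w)=w+w^4$, with all $x\in[0,1]$ and $|y|\le1$. Since $M_\varphi\ge(w-w')^4/8$, condition \eqref{eq-midpoint} holds whenever $\delta^2=1/a$. For large $T$, apply both parts of the lemma with $a=(T/\log T)^{1/3}$ and $k=1+\lfloor\log_4(1/\delta)\rfloor$. This gives
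\[
R_T=\Theta\big(T^{1/3}(\log T)^{2/3}\big).
\]
Here $\alpha_T=\Theta(T^{1/3})$. The upper bound follows from the proof of the lemma with $a=T^{1/3}$, and the lower bound from taking $x=1/2$ and $y=\pm1$ with equal probabilities. Thus $R_T$ lies strictly between the orders $\alpha_T$ and $\Lambda(\alpha_T,T)$.

\paragraph{Situations that are not covered}
We do not know which of the rates excluded by the hypothesis of Theorem~\ref{thm-linear} are attained by linear games. Our proofs also use both parts of Assumption~\ref{ass}, and we make no claim about unbounded subgradients or infinite dimension.

\section{Appendix: proofs}

We use two standard facts. First, a subset of the unit ball of $\R^d$ contains a $\theta$-net of itself with at most $(1+2/\theta)^d$ points. Second, let $\mathcal N$ be finite, let $\eta>0$, and let $X_t(f)$, $f\in\mathcal N$, be adapted processes with $\E[e^{\eta X_t(f)}\mid\text{past}]\le1$. Bounding a maximum of exponentials by their sum and applying Jensen's inequality gives
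\begin{equation}\label{eq-max}
\E\max_{f\in\mathcal N}\sum_{t=1}^TX_t(f)\le\frac{\log|\mathcal N|}\eta .
\end{equation}

\subsection{Proof of Lemma~\ref{lem-basic}}

1. By the Arzel\`a--Ascoli theorem, the functions $\ell(z,\cdot)-\ell(z,0)$ form a totally bounded set in the uniform norm. A player who replaces each observed loss by a nearest element of a finite $\theta$-net incurs at most $2\theta T$ additional regret.

2. After $t\ge1$ rounds, let $p$ be the empirical distribution of the opponent's moves, and draw the next move $Z$ from $p$. The player's expected loss is at least $\ell(p,f_p)$. The best cumulative loss increases by at most $\ell(Z,f_p)$. Hence some move does not decrease the regret. A strategy that guarantees regret at most $r$ at round $S$ therefore does so at all earlier rounds, and $R_T$ is non-decreasing. Now restart this strategy every $S$ rounds. The total regret is at most the sum of the regrets of the blocks.

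3. In a trivial game, playing the common minimizer gives zero regret. In general $R_1$ is the minimum over $\F$ of the non-negative continuous function $f\mapsto\sup_z[\ell(z,f)-\min_\F\ell(z,\cdot)]$. This minimum vanishes only if the game is trivial.

\subsection{Proof of Lemma~\ref{lem-segment}}

Fix a strategy. Let $e_t(s)=\E\,\Delta_{p^s}(f_t)\ge0$ when the opponent's moves are i.i.d.\ with law $p^s$. Comparing with the fixed move $f_{p^s}$ shows that the worst-case regret is at least $\sum_{t\le T}e_t(s)$ for each $s$. It is therefore at least $\frac16\sum_{t\le T}\int_{-3}^3e_t(s)\,ds$.

Take $t\ge S$, $|s|\le2$ and $\theta=1/(4\sqrt{tJ})\le1$. We have
\[
\mathrm{KL}(p^{s+\theta}\,\|\,p^{s-\theta})\le\chi^2(p^{s+\theta}\,\|\,p^{s-\theta})=\E_p\frac{4\theta^2\phi^2}{1+(s-\theta)\phi}\le8\theta^2J=\frac1{2t}.
\]
By Pinsker's inequality, the two laws of the first $t-1$ moves are within total variation distance $1/2$. Moreover, for every $f$,
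\[
\Delta_{p^{s+\theta}}(f)+\Delta_{p^{s-\theta}}(f)=2\ell(p^s,f)+h(s+\theta)+h(s-\theta)\ge h(s+\theta)+h(s-\theta)-2h(s).
\]
Integrating this against the minimum of the two laws gives
\[
e_t(s+\theta)+e_t(s-\theta)\ge\tfrac12\big[h(s+\theta)+h(s-\theta)-2h(s)\big]=\tfrac12\int(\theta-|u-s|)_+\,h''(du),
\]
where $h''$ is the second derivative measure of $h$. Integrate over $s\in[-2,2]$ and keep only $u\in[-1,1]$, a set of $h''$-measure $\mu$. We obtain $2\int_{-3}^3e_t\ge\theta^2\mu/2$, that is, $\int_{-3}^3e_t\ge\mu/(64tJ)$. Summing over $S\le t\le T$ proves the lemma.

\subsection{Proof of Theorem~\ref{thm-lower}}

The sets of minimizers of the $\ell(z,\cdot)$ are compact and have empty intersection. So the losses in some finite $\Z'\subseteq\Z$ have no common minimizer. The function $p\mapsto\min_f\ell(p,f)$ is continuous and concave on the simplex over $\Z'$. Its value at the uniform distribution strictly exceeds the average of its values at the vertices. It is therefore not affine on some open segment in the relative interior of the simplex.

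Choose a point $p$ of that segment near which the restriction is not affine. Parametrize a short piece of the segment around $p$ as $(p^s)_{|s|\le3}$. Lemma~\ref{lem-segment} applies with $\mu>0$. Together with $R_T\ge R_1>0$, it gives the first inequality.

If $\alpha_S\le48$, the second inequality follows from the first. Otherwise let $a=\alpha_S/2>24$. By Definition~\ref{def-modulus} there are $p$ and $f$ with
\[
v:=\sigma_p^2(f)>a\Delta_p(f)+a^2/S .
\]
Let $\psi(z)=\xi_p(z)^\tr(f-f_p)$ and $\phi=2\psi/a$. Then $|\phi|\le1/6$ and $J=4v/a^2>4/S$, so Lemma~\ref{lem-segment} applies. By \eqref{eq-decomp} and $D_p\ge0$,
\[
\ell(p^1,f_p)-\ell(p^1,f)=\E_p\big[(1+\phi)(\psi-D_p(Z,f))\big]\ge\frac{2v}a-\frac76\Delta_p(f)\ge\frac{5v}{6a}.
\]
The function $\tilde h(s)=h(s)+\ell(p^s,f_p)$ differs from $h$ by an affine function. It is non-negative, it vanishes at $0$, and $\tilde h(1)\ge5v/(6a)$. By convexity, $\mu\ge\tilde h(1)+\tilde h(-1)\ge5v/(6a)$. Hence $\mu/J\ge5a/24$, and Lemma~\ref{lem-segment} gives the claim.

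\subsection{Proof of Lemma~\ref{lem-linearize}}

Write $D_t=D_{p_t}(Z_t,\cdot)$. By Lemma~\ref{lem-basic}, Theorem~\ref{thm-dual} and \eqref{eq-decomp}, some finitely valued process satisfies
\[
r\le\E\max_{f}\sum_t\big[\ell(Z_t,f_{p_t})-\ell(Z_t,f)\big]=\E\max_f\sum_t\big[\xi_t^\tr f-D_t(f)\big],
\]
where we used $\E\,\xi_t^\tr f_{p_t}=0$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the variables $X_t(f)=\frac12\Delta_t(f)-D_t(f)$ satisfy the hypothesis of \eqref{eq-max} with $\eta=1/3$. Their sum is $5T$-Lipschitz in $f$. A $(1/T)$-net of $\F$ with at most $(3T)^d$ points therefore gives $\E\max_{f\in\F}\sum_tX_t(f)\le B_T$. The lemma follows.

\subsection{Proof of Lemma~\ref{lem-upper}}

We bound the right-hand side in Lemma~\ref{lem-linearize}. Let $\theta=a/\sqrt T$ and let $\mathcal N$ be a $\theta$-net of $\F$ with at most $(1+2/\theta)^d$ points. If $f'\in\mathcal N$ is nearest to $f$, then $\sigma_t(f')\le\sigma_t(f)+\theta$. Hence
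\[
\tfrac12\Delta_t(f)\ge\frac{\sigma_t^2(f)-\delta^2}{2a}\ge\frac{\sigma_t^2(f')}{4a}-\frac{\theta^2+\delta^2}{2a}.
\]
The $\xi_t$ are martingale differences with $\E\|\xi_t\|^2\le1$, so $\theta\,\E\|\sum_t\xi_t\|\le a$. The right-hand side in Lemma~\ref{lem-linearize} is thus at most
\[
\E\max_{f'\in\mathcal N}\sum_t\Big[\xi_t^\tr(f'-f_{p_t})-\frac{\sigma_t^2(f')}{4a}\Big]+a+\frac a2+\frac{T\delta^2}{2a}.
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, inequality \eqref{eq-max} applies with $\eta=1/(4a)$. It bounds the expectation by $4ad\log(1+2\sqrt T/a)\le8d\Lambda(a,T)$.

For the last statement, take $a=\alpha_T$ and $\delta^2=a^2/T$. As $1\le a\le\sqrt T$, the quantity $\Lambda(a,T)$ is at least $a\log2$ and at least $\log(1+\sqrt T)$. It therefore absorbs the other terms.

\subsection{Proof of Lemma~\ref{lem-coupling}}

Let $V=Y+\beta\xi_p(Z')$ and $U=Y^++\epsilon\xi_p(Z)$, with the laws prescribed in parts 1 and 2. Strassen's theorem \cite{Strassen} states that if two integrable random vectors in $\R^d$ satisfy $\E h(U)\le\E h(V)$ for all convex $h:\R^d\to\R$, then they have a coupling with $\E[V\mid U]=U$.

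Every such $h$ is an increasing limit of Lipschitz convex functions, and these are uniform limits of their mollifications. It is thus enough to consider smooth Lipschitz convex $h$ with bounded Hessian. Let $H(x)=\E h(x+Y)$. Then $\nabla^2H(x)=\int\nabla^2h(y)\rho(y-x)\,dy$. For $\|x\|\le2$ the ratio $\rho(y-x)/\rho(y)$ lies in $[1/e,e]$. Since $\nabla^2h\succeq0$, it follows that
\[
e^{-1}\nabla^2H(0)\preceq\nabla^2H(x)\preceq e\,\nabla^2H(0)\qquad(\|x\|\le2).
\]
Let $Q=\E_p[\xi_p(Z)^\tr\nabla^2H(0)\xi_p(Z)]\ge0$. Taylor's formula, $\E_p\xi_p=0$ and $e^2\le9$ give
\[
\E h(U)-H(0)\le\frac{e\epsilon^2Q}2\le\frac{qQ}{2e}\le\E h(V)-H(0).
\]

Take $(U,V)$ from Strassen's coupling. Draw $(Y,\beta,Z')$ from its conditional law given $V$ and, independently, draw $(Y^+,Z)$ from its conditional law given $U$. Parts 1 and 2 hold by construction. Moreover $U$ is a function of $(Y^+,Z)$, and $V$ is conditionally independent of $(Y^+,Z)$ given $U$. So $\E[V\mid Y^+,Z]=\E[V\mid U]=U$.

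\subsection{Proof of Theorem~\ref{thm-upper}}

If $T\le144S$, then $\lceil T/S\rceil\le24\sqrt{T/S}$ and Lemma~\ref{lem-basic} suffices. Otherwise let $q=S/T$ and $\epsilon=\sqrt q/3$, so that $2q\le\epsilon/2$. Fix $r<R_T$ and take the process of Lemma~\ref{lem-linearize}. Let $\hat f=\hat f(Z_1,\dots,Z_T)$ attain the maximum in that lemma.

\emph{The joint process.} Draw $Y_0\sim\rho$. At step $t$, the law $p_t$ is determined by $Z_1,\dots,Z_{t-1}$. Given the whole past, draw $\beta_t\sim\mathrm{Bernoulli}(q)$ and $Z_t'\sim p_t$ independently. Then use the coupling of Lemma~\ref{lem-coupling} for $p_t$: draw $(Y_t,Z_t)$ from the conditional law of $(Y^+,Z)$ given $(Y,\beta,Z')=(Y_{t-1},\beta_t,Z_t')$.

Suppose that $Y_{t-1}$ has law $\rho$ and is independent of $(Z_1,\dots,Z_{t-1})$. Conditionally on $Z_1,\dots,Z_{t-1}$, the tuple $(Y_{t-1},\beta_t,Z'_t,Y_t,Z_t)$ then has exactly the law in Lemma~\ref{lem-coupling}. So $Z_t$ has conditional law $p_t$, and $Y_t$ has law $\rho$ and is independent of $(Z_1,\dots,Z_t)$. By induction, $(Z_1,\dots,Z_T)$ has its original law.

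\emph{The linear terms.} Let $\xi'_t=\xi_{p_t}(Z'_t)$ and
\[
W_t=Y_{t-1}+\beta_t\xi_t'-Y_t-\epsilon\xi_t .
\]
Lemma~\ref{lem-coupling} gives $\E[W_t\mid Z_1,\dots,Z_t,Y_t]=0$. The draws after step $t$ depend on the past only through $(Z_1,\dots,Z_t,Y_t)$. Hence $\E[W_t\mid Z_1,\dots,Z_T]=0$, and so $\E\,W_t^\tr\hat f=0$.

Sum over $t$. The auxiliary vectors telescope. We have $\E\,Y_T^\tr\hat f=0$ by independence, and $|\E\,Y_0^\tr\hat f|\le\E\|Y_0\|=2d$. Therefore
\begin{equation}\label{eq-transfer}
\E\sum_t\beta_t(\xi_t')^\tr\hat f\ge\epsilon\,\E\sum_t\xi_t^\tr\hat f-2d .
\end{equation}

\emph{The remainders.} Let $D_t'=D_{p_t}(Z_t',\cdot)$ and $N=\sum_t\beta_t$, so that $\E N=S$. Since $e^x\le1+2x$ on $[0,1]$, the variables $X_t(f)=\beta_tD'_t(f)-2q\Delta_t(f)$ satisfy the hypothesis of \eqref{eq-max} with $\eta=1/3$, for the filtration of the whole past. Their sum is Lipschitz in $f$ with constant $3N+2S$, whose mean is $5S$. Using a $(1/S)$-net, we get
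\begin{equation}\label{eq-remainder}
\E\sum_t\beta_tD_t'(\hat f)\le2q\,\E\sum_t\Delta_t(\hat f)+B_S .
\end{equation}

\emph{The short game.} Fix $r'>R_S$. Run the strategy of Lemma~\ref{lem-basic} on the $N$ moves $Z'_t$ for which $\beta_t=1$. Its expected regret is at most $r'\,\E\lceil N/S\rceil\le2r'$. The move it holds at step $t$ is determined by the past. Its conditional expected loss at that step is therefore at least $q\,\ell(p_t,f_{p_t})$. Using \eqref{eq-decomp}, \eqref{eq-transfer}, \eqref{eq-remainder} and $2q\le\epsilon/2$ in turn,
\begin{align*}
2r'&\ge\E\sum_t\beta_t\big[\ell(Z_t',f_{p_t})-\ell(Z_t',\hat f)\big]
=\E\sum_t\beta_t\big[(\xi_t')^\tr\hat f-D_t'(\hat f)\big]\\
&\ge\epsilon\,\E\sum_t\Big[\xi_t^\tr\hat f-\tfrac12\Delta_t(\hat f)\Big]-2d-B_S
\ \ge\ \epsilon(r-B_T)-2B_S .
\end{align*}
Letting $r\to R_T$ and $r'\to R_S$ gives $R_T\le B_T+6\sqrt{T/S}\,(R_S+B_S)$. Finally, $B_T\le B_S(1+\log(T/S))\le2B_S\sqrt{T/S}$.

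\subsection{Proof of Theorem~\ref{thm-ftl}}

Rescale so that $\|z\|\le1$ on $\Z$, and take $g_p(z)=z$. Let $a=\alpha_{T^2}\le T$. Extend the play of FTL by a move $f_{T+1}$. Summation by parts shows that the regret equals $\sum_{t=1}^T\omega_t$, where
\[
\omega_t=\sum_{s\le t}z_s^\tr(f_t-f_{t+1}),\qquad 0\le\omega_t\le z_t^\tr(f_t-f_{t+1}).
\]
The two inequalities follow from the optimality of $f_{t+1}$ and of $f_t$.

Let $p$ be the empirical distribution of $z_1,\dots,z_t$. For every $f$,
\[
\frac1t\sum_{s\le t}\big(z_s^\tr(f-f_p)\big)^2=\sigma_p^2(f)+\Delta_p(f)^2\le2a\Delta_p(f)+\frac{a^2}{T^2}.
\]
Apply this to $f_t$ and $f_{t+1}$, for which $\Delta_p$ equals $\omega_t/t$ and $0$. With $A_t=\frac{a^2}TI+\sum_{s\le t}z_sz_s^\tr$, we obtain
\[
(f_t-f_{t+1})^\tr A_t(f_t-f_{t+1})\le4a\omega_t+5a^2/T .
\]
Put $\tau_t=z_t^\tr A_t^{-1}z_t$. The Cauchy--Schwarz and AM--GM inequalities give
\[
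\omega_t\le\sqrt{\tau_t\,(4a\omega_t+5a^2/T)}\le2a\tau_t+\frac{\omega_t}2+\frac{5a}{8T}.
\]
As in \cite{HAK}, $\tau_t=1-\det A_{t-1}/\det A_t\le\log(\det A_t/\det A_{t-1})$, so $\sum_t\tau_t\le d\log(1+T^2/a^2)$. Therefore
\[
L_T\le8d\,\Lambda(a,T^2)+\tfrac54a=O\big(\Lambda(a,T^2)\big).
\]

We have $\Lambda(a,T^2)\le a\log(1+T)$, while Theorem~\ref{thm-lower} gives $R_{\lceil T^{2+\epsilon}\rceil}\ge c\,\epsilon\,a\log T$. This proves the first bound. Theorem~\ref{thm-lower} and Lemma~\ref{lem-basic} also give $ca\le R_{3T^2}\le3R_{T^2}$. Hence $\Lambda(a,T^2)=O(\Lambda(R_{T^2},T^2))$, which is the second bound.

\subsection{Proof of Lemma~\ref{lem-onedim}}

1. Divide the losses by $G$. Choose the $g_p(z)$ among the subgradients of the given convex functions on $\R$. For $u\in[0,1]$, write $w=y(u-x)$ and $w'=y(f_p-x)$. Then $g_p(z)(u-f_p)=\zeta(w-w')/G$ for some $\zeta\in\partial\varphi(w')$, and $|\zeta|\le G$. By \eqref{eq-subgrad} and the subgradient inequality at the midpoint,
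\[
G\,D_p(z,u)\ge\varphi(w)-\varphi(w')-\zeta(w-w')\ge M_\varphi(w,w').
\]
Hence $(g_p(z)(u-f_p))^2\le(w-w')^2\le2Ga\,D_p(z,u)+4\delta^2$. Taking expectations gives $\sigma_p^2(u)\le2Ga\,\Delta_p(u)+4\delta^2$, and Lemma~\ref{lem-upper} applies.

2. Let $n=\lfloor T/k\rfloor\ge T/(2k)$ and $\kappa=\min\{1,a/(4\delta\sqrt n)\}$. The opponent plays $k$ blocks of $n$ rounds, starting from $x_1=1/2$. In block $j$ it plays $x=x_j$ and $y=\epsilon_t4^{j-1}\delta$, where the $\epsilon_t$ are independent uniform signs. Let $\Sigma_j$ be the sum of the signs in the block. Choose $s_j\in\{-1,1\}$ with $s_j\Sigma_j=-|\Sigma_j|$, and set $x_{j+1}=x_j+\kappa s_j4^{-j}$. All these points lie in $[0,1]$.

Since $\varphi(w)\ge w$, every player has non-negative expected loss. For the fixed move $u^*=x_{k+1}$, put $w_j=4^{j-1}\delta(u^*-x_j)$. Then $w_j=\frac{\kappa\delta}4(s_j+\vartheta_j)$ with $|\vartheta_j|\le1/3$, so $s_jw_j\in[\kappa\delta/6,\kappa\delta/3]$. The loss of $u^*$ in block $j$ is at most
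\[
w_j\Sigma_j+\frac{2nw_j^2}a\le-\frac{\kappa\delta}6|\Sigma_j|+\frac{2n\kappa^2\delta^2}{9a}.
\]
Khintchine's inequality gives $\E|\Sigma_j|\ge\sqrt{n/2}$. With $b=\kappa\delta\sqrt n=\min\{\delta\sqrt n,a/4\}$, the expectation of the right-hand side is at most $-b/9+2b^2/(9a)\le-b/18$. Therefore
\[
R_T\ge R_{kn}\ge\frac{kb}{18}\ge\frac1{72}\min\{ka,\delta\sqrt{kT}\}.
\]

\subsection{Proof of Theorem~\ref{thm-main}}

Each statement is unaffected if $(r_T)$ is replaced by a sequence of the same order, and $4\Rightarrow1$ is immediate. We first rewrite \eqref{eq-growth}.

Suppose that $r_T\le\sqrt T\log2$ for all $T$. Then $r_T=\Lambda(b_T,T)$ for a unique $b_T\in(0,\sqrt T]$. With $\lambda=\sqrt T/b_T\ge1$, we have $\sqrt T/r_T=\lambda/\log(1+\lambda)\in[\sqrt\lambda,\lambda/\log2]$. So $\log(2+\sqrt T/r_T)$ is within a factor $2$ of $\log(1+\lambda)=r_T/b_T$. The left inequality in \eqref{eq-growth} is therefore equivalent to
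\begin{equation}\label{eq-left}
r_T=\Omega\big(r_S+b_S\log(T/S)\big)\qquad\text{uniformly in }S\le T .
\end{equation}

\emph{Proof of $1\Rightarrow2$.} The game is not trivial. Normalize it and take $r_T=R_T/C_d$. Lemma~\ref{lem-upper} gives $r_T\le\Lambda(\alpha_T,T)\le\sqrt T\log2$, hence $b_T\le\alpha_T$. Now \eqref{eq-left} follows from the monotonicity of $R_T$ and from Theorem~\ref{thm-lower}. That theorem also gives $B_S=O(R_S)$, so Theorem~\ref{thm-upper} yields the right inequality in \eqref{eq-growth}.

\emph{Proof of $2\Rightarrow3$.} Taking $S=1$ shows that $r_T=O(\sqrt T)$. We may therefore assume $r_T\le\sqrt T\log2$. Define
\[
a_T=\sup_{S\ge1}\ b_S\min\{1,\sqrt{T/S}\}\ \in[b_T,\sqrt T].
\]
Then $a_T$ is non-decreasing and $a_T/\sqrt T$ is non-increasing. For $S\le T$, \eqref{eq-left} gives
\[
\Lambda(b_S,T)\le r_S+\tfrac12b_S\log(T/S)=O(r_T).
\]
For $S>T$, the right inequality in \eqref{eq-growth} gives
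\[
\Lambda\big(b_S\sqrt{T/S},\,T\big)=\sqrt{T/S}\;r_S=O(r_T).
\]
Both bounds are uniform in $S$, so $r_T\le\Lambda(a_T,T)=O(r_T)$. Dividing $(a_T)$ by $a_1$ makes it admissible and does not change the order of $\Lambda(a_T,T)$.

\emph{Proof of $3\Rightarrow4$.} For an admissible sequence, define
\[
\lambda_T=\sqrt T/a_T\in[1,\sqrt T],\qquad K_T=\log(1+\lambda_T),\qquad\delta_T=\sqrt{K_T}/\lambda_T .
\]
The sequence $\lambda_T$ is non-decreasing. Hence $\lambda_T\delta_T^2=\log(1+\lambda_T)/\lambda_T$ is non-increasing and at most $1$, which gives
\begin{equation}\label{eq-delta}
\delta_T\le\lambda_T^{-1/2},\qquad\delta_S/\delta_T\le(\lambda_T/\lambda_S)^{1/2}\le1\quad\text{for }S\ge T .
\end{equation}
For $(a,\delta)=(a_T,\delta_T)$, the two bounds of Lemma~\ref{lem-onedim} read
\begin{equation}\label{eq-match}
\frac{a_T}{72}\min\{k,\sqrt{kK_T}\}\le R_T\le2C_G\,a_TK_T .
\end{equation}
Since $a_TK_T=\Lambda(a_T,T)$, it suffices to find one game that meets the hypotheses of both parts for every $T$, with $k=\Omega(K_T)$.

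Let $\Gamma$ be the closure of $\{(1/a_S,\delta_S)\mid S\ge1\}$ in $[0,1]^2$, and let $\Z=[0,1]\times[-1,1]\times\Gamma$. To $z=(x,y,\eta,\delta)$ associate the loss $\varphi_{\eta,\delta}(y(u-x))$, where
\[
\varphi_{\eta,\delta}(w)=w+\eta w^2+\max\{0,w^2-\delta^2\}.
\]
We can take $G=5$. Fix $T$. Every $(\eta,\delta)\in\Gamma$ satisfies $\eta\ge1/a_T$ or $\delta\le\delta_T$.
\begin{itemize}
\item If $\eta\ge1/a_T$, then $M_\varphi\ge(w-w')^2/(2a_T)$.
\item If $\delta\le\delta_T$, the last term of $\varphi$ lies between $w^2-\delta_T^2$ and $w^2$, so $M_\varphi\ge(w-w')^2/2-2\delta_T^2$.
\end{itemize}
As $a_T\ge1$ and $M_\varphi\ge0$, condition \eqref{eq-midpoint} holds with $(a_T,\delta_T)$ in both cases.

For the lower bound, use $\varphi_{1/a_T,\delta_T}$ and $k=1+\lfloor\frac12\log_4\lambda_T\rfloor$. Then $k\le T$, $k=\Omega(K_T)$, and $4^{k-1}\delta_T\le1$ by \eqref{eq-delta}. So this game on $[0,1]$ has $R_T=\Theta(\Lambda(a_T,T))$.

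Finally, on $\F=\{(u,v)\mid0\le u\le1,\ u^2\le v\le1\}$, set
\[
\ell(z,(u,v))=y(u-x)+\eta P+\max\{0,P-\delta^2\},\qquad P=y^2(v-2xu+x^2).
\]
This is a maximum of two affine functions of $(u,v)$, with coefficients continuous in $z$. It is non-decreasing in $v$, and at $v=u^2$ it equals the previous loss. Both the player and the best fixed move can thus be restricted to $v=u^2$, and the two games have the same value.

\subsection{Proof of Theorem~\ref{thm-linear}}

By \eqref{eq-growth}, $r_S$ is bounded away from $0$, so $\log(2+\sqrt S/r_S)=O(\log(1+S))$. Put $b_T=r_T/\log(1+T)$. For $S\le T$, the hypotheses then give $b_S=O(b_T)$ and $b_T=O((T/S)^\gamma b_S)$. Hence
\[
a_T=\sup_{S\ge1}\ b_S\min\{1,(T/S)^\gamma\}
\]
is of order $b_T$. After division by $a_1$, this sequence is admissible and $a_T/T^\gamma$ is non-increasing. Define $\lambda_T$, $K_T$ and $\delta_T$ as in the previous proof. Since $T^{1/2-\gamma}\le\lambda_T\le\sqrt T$, we have $\Lambda(a_T,T)=\Theta(r_T)$.

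Choose an even $m\ge4$ with $(m-2)(1-2\gamma)\ge4\gamma$, and let $c_T=\delta_T^{2-m}/a_T$. For $S\ge T$ we have $\lambda_S/\lambda_T\ge(S/T)^{1/2-\gamma}$, so \eqref{eq-delta} gives
\[
c_S/c_T\ge(S/T)^{(m-2)(1-2\gamma)/4-\gamma}\ge1 .
\]
Also $c_1\ge1$. Consider the game on $[0,1]$ with losses $\varphi_S(y(u-x))$, where
\[
\varphi_S(w)=w+\frac{w^2}{a_S}+c_Sw^m,\qquad S\ge1,\quad x\in[0,1],\quad|y|\le\bar y_S:=c_S^{-1/(m-1)}\le1 .
\]
We can take $G=m+3$.

Fix $T$. We check \eqref{eq-midpoint} with $(a_T,\delta_T)$. If $S\le T$, it follows from the quadratic term. If $|w-w'|\le2\delta_T$, it is immediate. In the remaining case put $\theta=|w-w'|/2>\delta_T$. Since $m$ is even, the binomial expansion gives
\[
M_{\varphi_S}(w,w')\ge2c_S\theta^m\ge2c_T\delta_T^{m-2}\theta^2=\frac{(w-w')^2}{2a_T}.
\]

For the lower bound, note that $w\le\varphi_T(w)$ for all $w$, and $\varphi_T(w)\le w+2w^2/a_T$ for $|w|\le\delta_T$. Moreover
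\[
\bar y_T/\delta_T=(a_T/\delta_T)^{1/(m-1)}\ge\lambda_T^{1/(2m-2)}.
\]
We may thus take $k=1+\lfloor(\log_4\lambda_T)/(2m-2)\rfloor=\Omega(K_T)$. By \eqref{eq-match}, $R_T=\Theta(r_T)$.

Each loss is a polynomial in $u$ of degree at most $m$, and its constant term does not affect the regret. Let $z\in\R^m$ list its other coefficients. These vectors are bounded, because the polynomials are uniformly Lipschitz on $[0,1]$. Let $\Z$ be the closure of this set of vectors. Taking the closure does not change the value, by the approximation used for Lemma~\ref{lem-basic}. Let
\[
\F=\conv\{(u,u^2,\dots,u^m)\mid u\in[0,1]\}.
\]
A point of $\F$ is the moment vector of a random variable $U$ in $[0,1]$. By Jensen's inequality, the point of the curve with $u=\E U$ is at least as good against every $z\in\Z$. The linear game therefore has the same value as the game on $[0,1]$.

The choice $y=0$ gives $0\in\Z$, and every $z\in\Z$ has $z_m\ge0$. Hence $0$ lies on the boundary of $\conv(\Z)$.

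\end{document}
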